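# Reflected Refinement: The Optimal Denoising Budget for Correcting a Proposal under a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can refine a coarse proposal instead of generating from noise. For a Gaussian target and an exact denoiser, the analysis of FReD-VLA bounds the Wasserstein error after $N$ DDIM steps by $\Gamma_b\delta_F+B_b/N$, where $\delta_F$ is the proposal error. In this paper, we keep this model and change the update. If the covariance spectrum lies in a known interval with endpoint ratio $\kappa$, our refiner has error at most $4\delta_F\exp(-\pi^2N/\log(16\kappa))$, with no additive term. We then bound the worst-case, dimension-free budget of the best adaptive randomized refiner from both sides. For Gaussian targets with covariance at most the identity, reducing the per-coordinate error from $\delta$ to $\epsilon<\min\{\delta,1\}$ takes
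$$\frac{2}{\pi^2}\log\frac1{\delta_*}\,\log\frac{\delta_*}{\epsilon}+O\Big(1+\log\frac1\epsilon\Big)$$
exact denoiser calls, where $\delta_*=\min\{\delta,\sqrt\epsilon\}$. A proposal therefore lowers the main term only when its error is below the square root of the tolerance. In that regime, the same budget holds for widely separated Gaussian mixtures, provided the weights are not too small and the proposal error is uniformly bounded.

## 1 Introduction

Generative robot policies must produce accurate actions with few network calls. One approach draws a cheap proposal, adds noise to it, and runs a short denoising sequence. Its value depends on two questions. How much error can $N$ denoiser calls remove? How many calls does the proposal save?

FReD-VLA (Anonymous) studies these questions for a Gaussian target $p_0$ and an exact denoiser. Its Proposition 1 shows that $N$ DDIM steps give
$$W_{2,Q_\lambda}(\hat p,p_0)\le\Gamma_b\delta_F+B_b/N. \tag{1}$$
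Here $\hat p$ is the output law and $\delta_F$ is the proposal error. The constants $\Gamma_b<1$ and $B_b>0$ depend on the starting noise level. The result assumes a regular grid and a temporal metric $Q_\lambda$ that commutes with the covariance. The second term remains even for a perfect proposal. The resulting budget for tolerance $\epsilon$ is of order $1/\epsilon$, and DDIM cannot avoid this order (Section 4.1).

Recent Gaussian samplers use rational approximation to reach high accuracy from scratch (Liu, 2026; Becker et al., 2026). Their budgets depend on the final tolerance and do not measure the value of a proposal. Using a proposal adds a second requirement: the same calls must erase its error and preserve its correct part.

We meet both requirements by reflecting the current sample through the denoiser's prediction and reusing one noise vector. In each Gaussian mode, a call then rotates the pair of sample and noise. Rotations preserve the target exactly. A total rotation near a right angle erases the proposal error.

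Our contributions, all for an exact denoiser, are as follows:

- For Gaussian targets with a known positive spectral range, we remove the term $B_b/N$ and make the remaining factor exponentially small in $N$ (Theorem 1).
- For Gaussian targets, including singular ones, we bound the optimal dimension-free budget as a function of the proposal error. The lower bound covers all adaptive randomized refiners. The two bounds have the same leading constant when the error reduction and the range of scales are both large (Theorem 2).
- We extend this budget to widely separated Gaussian mixtures with weights at least $e^{-n}$ in dimension $n$ and small, uniformly bounded proposal error (Theorem 3).

## 2 Related Work

### 2.1 Warm starts and Wasserstein guarantees

Chung et al. (2022) analyze diffusion started from a noised estimate. Sabour et al. (2024) study Gaussian sampling through the angles $\arctan(r/\sigma)$. Equation 1 combines these ideas. For broader target classes, Stéphanovitch (2026) proves first-order Wasserstein rates up to logarithms. Vardanyan and Dalalyan (2026) obtain rates $N^{-1}$ and $N^{-2}$ for Euler and Heun schemes.

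Our target classes are narrower than those of the last two papers. Within them, we optimize over all algorithms.

### 2.2 Query complexity of sampling

Liu (2026) observes that a Gaussian smoothed score is a resolvent. This gives total variation error $\epsilon$ with $O((\log\kappa+\log(e\sqrt n/\epsilon))\log(e\sqrt n/\epsilon))$ calls. That paper leaves lower bounds for exact queries open. Becker et al. (2026, Theorem 4.4) obtain the order $\Theta(\log\kappa\log(\sqrt n/\epsilon))$ among oblivious score-span algorithms. These are the closest results to ours, and both concern sampling from scratch. Chewi et al. (2024) reduce adaptive gradient algorithms to Krylov methods. Zhou and Suzuki (2026) prove warm-start lower bounds for gradient queries. Xun and Price (2026) prove lower bounds for general targets with inexact scores.

We add the dependence on the proposal error, with its leading constant and its square-root threshold.

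### 2.3 Gaussian-preserving updates and rational approximation

The implicit midpoint Langevin step is known to preserve Gaussians (Hodgkinson et al., 2021; Klatzer et al., 2024). For a Gaussian target, our one-call update is this step, and its contraction factor is known. Our multi-call update is the implicit midpoint rule for Hamiltonian dynamics with signed step sizes.

Holding a phase near a right angle is a classical problem in filter design (Darlington, 1950), related to Zolotarev's problems (Gawlik and Nakatsukasa, 2021). The products and the logarithmic integral used below come from Newman (1964). Our constant for sampling from scratch corresponds to the known rate of rational approximation of $|x|$ (Stahl, 1993). Our lower bound reveals a random rotation one vector at a time, as in Lu (2021).

## 3 Method

### 3.1 Problem formulation

For $x\in\mathbb R^n$, let $|x|$ be the Euclidean norm and $\|x\|=|x|/\sqrt n$. Let $W$ be the 2-Wasserstein distance for $\|\cdot\|$. Logarithms are natural. The letters $C,c$ denote positive absolute constants.

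The target is $p_0=\mathcal N(\mu,\Sigma)$ with $\sigma_-^2I\preceq\Sigma\preceq\sigma_+^2I$. The bounds $0\le\sigma_-<\sigma_+$ are known, while $\mu$ and $\Sigma$ are unknown. For independent $A\sim p_0$ and $Z\sim\mathcal N(0,I)$, one call returns
$$f(y,r)=\mathbb E[A\mid A+rZ=y]=\mu+\Sigma(\Sigma+r^2I)^{-1}(y-\mu),\qquad 0<r\le\infty. \tag{2}$$
The proposal $p_F$ is any law with finite second moment. Its error is $\delta_F=W(p_F,p_0)$.

A *refiner* is a measurable randomized algorithm that receives $S$ independent draws from $p_F$, makes at most $N$ calls, and returns a vector with law $\hat p$. Query points and noise levels may be adaptive. The refiner is *$(\delta,\epsilon)$-accurate* if $W(\hat p,p_0)\le\epsilon$ for every target above and every proposal with $\delta_F\le\delta$. For fixed $S\ge1$, let $N_{\rm opt}$ be the least $N$ for which such a refiner exists in every dimension.

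### 3.2 Reflected refinement

The refiner uses a filter level $\tau\in[0,\infty]$ and nonzero signed noise levels $r_1,\dots,r_M$. Draw $X\sim p_F$ and an independent $z_0\sim\mathcal N(0,I)$. Set $x_0=f(X,\tau)$. When $\tau=0$, set $x_0=X$ without a call. For $j=1,\dots,M$, compute
$$y_j=x_{j-1}+r_jz_{j-1},\qquad x_j=2f(y_j,|r_j|)-x_{j-1},\qquad z_j=\frac{x_j-y_j}{r_j}. \tag{3}$$
The output is $x_M$. The cost is $M$ calls, plus one if $\tau>0$.

### 3.3 The noise schedule

Choose nodes $\xi_1,\dots,\xi_M>0$, with repetitions allowed. Define $r_j$ by
$$\sum_{l=1}^M\operatorname{arccot}(r_j/\xi_l)=\pi\big(j-\tfrac34\big),\qquad j=1,\dots,M. \tag{4}$$
As a function of $r_j\in\mathbb R$, the left side decreases from $M\pi$ to $0$ and equals $M\pi/2$ at zero. Each solution is therefore unique and nonzero. Put
$$\beta(\sigma)=\prod_{l=1}^M\frac{\sigma-\xi_l}{\sigma+\xi_l},\qquad \gamma(\sigma)=\frac{2\beta(\sigma)}{1+\beta(\sigma)^2},\qquad \chi(\sigma)=\frac{\sigma^2}{\sigma^2+\tau^2}, \tag{5}$$
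with $\chi\equiv1$ when $\tau=0$. Appendix A.1 shows that
$$W(\hat p,p_0)\le\delta_F\max_{[\sigma_-,\sigma_+]}|\chi\gamma|+\max_{[\sigma_-,\sigma_+]}\sigma(1-\chi^2)\gamma^2. \tag{6}$$

### 3.4 Theoretical analysis of few-step refinement

**Removing the sampling error.** Without the filter, the second term of Equation 6 vanishes.

**Theorem 1 (Refinement without an additive error).** *Assume the model of Section 3.1 with $\sigma_->0$, and let $\kappa=\sigma_+^2/\sigma_-^2$. For every $N\ge1$, there are $N$ nodes, depending only on $N$ and $\sigma_\pm$, such that reflected refinement with $\tau=0$ satisfies*
$$W(\hat p,p_0)\le\min\left\{\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\ 4\exp\Big(-\frac{\pi^2N}{\log(16\kappa)}\Big)\right\}\delta_F. \tag{7}$$
*The same bound holds if both distances use the squared cost $e^\top Qe$, for any $Q\succ0$ that commutes with $\Sigma$.*

**From error to the optimal budget.** The filter discards the proposal in low-variance modes, where generating from scratch is cheaper. For $0<\epsilon<\min\{\delta,\sigma_+\}$, define
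$$N_\star=\frac1{\pi^2}\int_{\max\{\sigma_-,\epsilon\}}^{\sigma_+}\min\Big\{\log\frac\sigma\epsilon,\ 2\log\frac\delta\epsilon\Big\}\frac{d\sigma}{\sigma}, \tag{8}$$
$$T=\min\Big\{\log\frac{\sigma_+}\epsilon,\ 2\log\frac\delta\epsilon\Big\},\qquad \Lambda=\log\frac{\sigma_+}{\max\{\sigma_-,\epsilon\}}.$$

**Theorem 2 (Optimal denoising budget).** *Assume the model of Section 3.1 and $0<\epsilon<\min\{\delta,\sigma_+\}$.*

*(a) Reflected refinement with $\tau=\delta^2/\epsilon$ and suitable nodes is $(\delta,\epsilon)$-accurate in every dimension. It uses one proposal draw and at most $N_\star+C(1+T+\Lambda)$ calls. If $\delta\ge\sqrt{\epsilon\sigma_+}$, one may take $\tau=\infty$, which ignores the proposal.*

*(b) For every $S\ge1$, there is a dimension $n\le CS(\sigma_+/\epsilon)^5$ in which every $(\delta,\epsilon)$-accurate refiner with $S$ draws has*
$$N\ge N_\star-T/2-2.$$
*This holds even if $\mu=0$ is known and the proposal has a coupling to the target with $\|X-A\|\le\delta$ almost surely.*

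The integrand in Equation 8 is nonnegative and concave in $\log\sigma$, so $N_\star\ge T\Lambda/(2\pi^2)$. Hence $N_{\rm opt}/N_\star\to1$ whenever $T,\Lambda\to\infty$.

**The temporal metric.** FReD-VLA uses $Q_\lambda=I/n+\lambda D^\top D/m_D$. Here $D$ is a first-difference matrix with $m_D\ge n/2$ rows and operator norm at most 2. Thus
$$W\le W_{2,Q_\lambda}\le\sqrt{1+8\lambda}\,W.$$
Equation 7 therefore holds in this metric without commutation, at the cost of a factor $\sqrt{1+8\lambda}$. Dividing $\epsilon$ or $\delta$ by this factor changes $N_\star$ by $O_\lambda(1+\Lambda)$. The optimal budget in this metric is therefore $N_\star+O_\lambda(1+T+\Lambda)$.

**Several modes.** The Gaussian model is meant to describe one mode of a policy. The next result justifies this use when the modes are far apart. The refiner calls the exact denoiser of the whole mixture and is not told the mode.

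**Theorem 3 (Separated mixtures).** *Let $0<\epsilon<\delta\le\sqrt{\epsilon\sigma_+}$ and $L=1+\log(\sigma_+/\epsilon)$. Let $p_0=\sum_iw_i\mathcal N(\mu_i,\Sigma_i)$, where*
$$\sigma_-^2I\preceq\Sigma_i\preceq\sigma_+^2I,\qquad w_i\ge e^{-n},\qquad \|\mu_i-\mu_k\|\ge C_0L^4\sigma_+\quad(i\ne k),$$
*and $C_0$ is a sufficiently large absolute constant. Suppose $X\sim p_F$ and $A\sim p_0$ have a coupling with $\|X-A\|\le\delta$ almost surely. Then the refiner of Theorem 2(a), with $\tau=\delta^2/\epsilon$, satisfies $W(\hat p,p_0)\le\epsilon$.*

A single Gaussian is such a mixture, so Theorem 2(b) also applies to this class.

## 4 Accuracy–Budget Trade-off

### 4.1 Can DDIM reach this budget?

Take $\Sigma=\sigma_+^2I$, a proposal that translates the target by distance $\delta$, and $\epsilon\le\min\{\delta/2,\sigma_+/4\}$. Start DDIM at noise level $\sigma_+\tan\vartheta$ and use any grid. By Equation 22 of FReD-VLA, the squared error is
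$$(c_N\delta\cos\vartheta)^2+\sigma_+^2(1-c_N)^2.$$
Here $c_N$ is a product of $N$ cosines whose angles sum to $\vartheta$, so $c_N\le e^{-\vartheta^2/(2N)}$.

Accuracy forces $c_N\ge1-\epsilon/\sigma_+\ge3/4$, and then $\cos\vartheta\le2/3$. Hence $\vartheta^2\ge2/3$ and $\vartheta^2/(2N)\le4\epsilon/(3\sigma_+)$. DDIM therefore needs $N\ge\sigma_+/(4\epsilon)$. Reflected refinement needs $O(\log^2(\sigma_+/\epsilon))$ calls.

### 4.2 How much does a proposal save?

Let $\sigma_-=0$ and $\delta_*=\min\{\delta,\sqrt{\epsilon\sigma_+}\}$. Evaluating Equation 8 gives
$$N_{\rm opt}=\frac2{\pi^2}\log\frac{\sigma_+}{\delta_*}\,\log\frac{\delta_*}\epsilon+O\Big(1+\log\frac{\sigma_+}\epsilon\Big). \tag{9}$$
For example, take $\sigma_+=1$ and $\delta=\epsilon^\nu$ with fixed $0\le\nu<1$, and let $\epsilon\to0$. Sampling from scratch costs asymptotically $\log^2(1/\epsilon)/(2\pi^2)$ calls. For $\nu\le1/2$, the proposal saves nothing at leading order. For $\nu>1/2$, it multiplies the cost by $4\nu(1-\nu)$.

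When $\delta^2/\epsilon\le\sigma_-$, Theorems 1 and 2(b) give
$$\Big(\frac{\log\kappa}{\pi^2}-1\Big)\log\frac\delta\epsilon-2\ \le\ N_{\rm opt}\ \le\ \Big\lceil\frac{\log(16\kappa)}{\pi^2}\log\frac{4\delta}\epsilon\Big\rceil.$$
These bounds depend on the tolerance only through $\delta/\epsilon$. They also show that no refiner can replace $\pi^2$ in Equation 7 by a larger constant for all $\kappa$ and $N$.

## 5 Conclusion

With an exact Gaussian denoiser, the additive error of warm-start DDIM can be removed by changing the update. Filtering followed by reflection attains the optimal dimension-free budget to leading order when $T$ and $\Lambda$ are large. The lower bound is a worst-case statement in high dimension. The upper bounds do not cover overlapping modes or the correction of wrong mode weights. Appendix A.5 bounds the effect of denoiser error, but we have not tested learned policies.

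## References

Anonymous. FReD-VLA: A vision-language-action model with flow matching-initialized diffusion. Under review.

B. Beckermann and A. Townsend. Bounds on the singular values of matrices with displacement structure. *SIAM Review*, 2019.

C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, and P. A. Parrilo. Elliptic sampling: Optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542, 2026.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 2024.

H. Chung, B. Sim, and J. C. Ye. Come-closer-diffuse-faster. *CVPR*, 2022.

S. Darlington. Realization of a constant phase difference. *Bell System Technical Journal*, 1950.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

E. S. Gawlik and Y. Nakatsukasa. Zolotarev's fifth and sixth problems. Preprint, 2021.

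L. Hodgkinson, R. Salomone, and F. Roosta. Implicit Langevin algorithms for sampling from log-concave densities. *JMLR*, 2021.

T. Klatzer, P. Dobson, Y. Altmann, M. Pereyra, J. M. Sanz-Serna, and K. C. Zygalakis. Accelerated Bayesian imaging by relaxed proximal-point Langevin sampling. *SIAM Journal on Imaging Sciences*, 2024.

J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Transactions on Information Theory*, 2021.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.

A. Sabour, S. Fidler, and K. Kreis. Align your steps. arXiv:2404.14507, 2024.

H. Stahl. Best uniform rational approximation of $|x|$ on $[-1,1]$. *Sbornik: Mathematics*, 1993.

A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models. arXiv:2604.06065, 2026.

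E. Vardanyan and A. Dalalyan. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A Analysis of reflected refinement and the optimal budget

### A.1 The rotation identity and proof of Theorem 1

Subtract $\mu$ and work in an eigendirection of $\Sigma$ with variance $\sigma^2>0$. The case $\sigma=0$ follows by continuity. Let $\vartheta_j=\arctan(r_j/\sigma)$. The denoiser multiplies $y_j$ by $\cos^2\vartheta_j$, so Equation 3 becomes
$$\begin{pmatrix}x_j\\ \sigma z_j\end{pmatrix}=\begin{pmatrix}\cos2\vartheta_j&\sin2\vartheta_j\\-\sin2\vartheta_j&\cos2\vartheta_j\end{pmatrix}\begin{pmatrix}x_{j-1}\\ \sigma z_{j-1}\end{pmatrix}. \tag{10}$$
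The total angle $\Phi=2\sum_j\vartheta_j$ satisfies $e^{i\Phi}=\prod_j(\sigma+ir_j)/(\sigma-ir_j)$.

For real $r$, we have $\beta(ir)=\exp(2i\sum_l\operatorname{arccot}(r/\xi_l))$. Equation 4 gives $\beta(\pm ir_j)=\pm i$. The rational function $(\beta+i)/(1+i\beta)$ has degree $M$ and value 1 at infinity. Its poles are the $M$ distinct points $ir_j$, and its zeros are the points $-ir_j$. Therefore
$$e^{i\Phi}=\frac{\beta+i}{1+i\beta}=\frac{2\beta+i(1-\beta^2)}{1+\beta^2}.$$
The centered output in this direction is
$$x_M=\gamma\chi X+\sigma\sqrt{1-\gamma^2}\,z_0. \tag{11}$$

Couple $X$ optimally with $A\sim p_0$, and run both inputs with the same independent $z_0$. The root-mean-square distance between the outputs is at most $\delta_F\max|\chi\gamma|$. The output from $A$ is Gaussian with mean $\mu$ and modal standard deviations $\sigma\sqrt{1-(1-\chi^2)\gamma^2}$. Since $1-\sqrt{1-u}\le u$ on $[0,1]$, the triangle inequality gives Equation 6.

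For $\tau=0$, the output from $A$ has law exactly $p_0$. If $Q$ commutes with $\Sigma$, then $\gamma(\Sigma^{1/2})$ has operator norm at most $\max|\gamma|$ in the $Q$-norm as well. It remains to bound $\max|\gamma|$.

A single node $\xi=\sqrt{\sigma_-\sigma_+}$ gives $\gamma=(\sigma^2-\xi^2)/(\sigma^2+\xi^2)$, and hence the first bound in Equation 7. Further nodes only decrease $|\beta|$ and $|\gamma|$. For the second bound, we use Zolotarev's theorem in the following form (Beckermann and Townsend, 2019, Section 3). For $0<a<b$, there are $N$ positive nodes with
$$\max_{[a,b]}\beta^2\le4\exp\big(-\pi^2N/\log(4b/a)\big).$$
Take $[a,b]=[\sigma_-,\sigma_+]$ and use $|\gamma|\le2|\beta|$. The better of the two node sets proves Theorem 1. ∎

### A.2 Node placement and proof of Theorem 2(a)

Define
$$g(u)=-\log|\tanh(u/2)|=2\sum_{j\ge1\text{ odd}}\frac{e^{-j|u|}}j,\qquad g(0)=\infty.$$
Then $\int_{\mathbb R}g=\pi^2/2$, and $g(u+v)\le e^{-v}g(u)$ for $u,v\ge0$. For $u\ne0$, we have $0<g''(u)=\cosh u/\sinh^2u\le C/u^2$. If $\xi_l=\epsilon e^{s_l}$, then
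$$-\log|\beta(\epsilon e^t)|=\sum_lg(t-s_l).$$

**Lemma 1.** *Let $\psi:\mathbb R\to[0,T]$ be 1-Lipschitz, and let $J$ be a compact interval. There are at most $\pi^{-2}\int_J\psi+C(1+T+|J|)$ points $s_l$, counted with multiplicity and within distance 1 of $J$, such that*
$$2\sum_lg(t-s_l)\ge\psi(t)+\log16\qquad(t\in J).$$

*Proof.* For $i\in\mathbb Z$, put $\ell_i=\lceil\psi(i)/\pi^2\rceil+\ell_*$, where the integer $\ell_*\ge1$ is chosen below. Then $|\ell_{i+1}-\ell_i|\le1$. Split $[i,i+1]$ into $\ell_i$ equal cells. Let $\mathcal P$ be the set of all cell midpoints, and write $\ell(s)=\ell_{\lfloor s\rfloor}$. We claim that
$$\sum_{s\in\mathcal P}g(t-s)\ge\int g(t-s)\ell(s)\,ds-C, \tag{12}$$
with $C$ independent of $\ell_*$.

The integral is the sum of the cell averages of $g(t-\cdot)$. Let $t\in[i,i+1)$. Cells in $[i-1,i+2]$ have lengths between $1/(2\ell_i)$ and $2/\ell_i$. We compare averages with midpoint values in three groups.

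- At most six cells are at distance less than $1/\ell_i$ from $t$. Since $g(u)=\log(1/|u|)+O(1)$ for $|u|\le3$, their averages are at most $\log\ell_i+C$. Their midpoint values are at least $\log\ell_i-C$.
- Among the other cells in $[i-1,i+2]$, the $j$th on either side is at distance at least $j/(2\ell_i)$. The bound on $g''$ gives a midpoint error of at most $C/j^2$.
- For $|i'-i|\ge2$, the squared cell lengths in $[i',i'+1]$ sum to at most 1. These cells contribute at most $C/(|i'-i|-1)^2$.

Summing proves Equation 12. Since $\ell(s)\ge\pi^{-2}(\psi(t)-1-|t-s|)+\ell_*$, we obtain
$$2\sum_{s\in\mathcal P}g(t-s)\ge\psi(t)+\pi^2\ell_*-C.$$
Fix an absolute $\ell_*$ with $\pi^2\ell_*-C\ge\log16$.

Let $[i_-,i_+]$ be the smallest interval with integer endpoints that contains $J$. Put $\bar\ell=\max_i\ell_i\le C(1+T)$. For $t\in J$, the points to the right of $i_+$ contribute at most
$$\bar\ell\sum_{j\ge0}e^{-j}g(i_+-t)\le2\bar\ell\,g(i_+-t).$$
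Replace them by $2\bar\ell$ copies of $i_+$, and do the same on the left. The sum does not decrease on $J$. The number of points is now $\sum_{i_-\le i<i_+}\ell_i+4\bar\ell$, which satisfies the stated bound. ∎

Here and in Section A.4, set
$$t_-=\log\max\{\sigma_-/\epsilon,1\},\qquad t_+=\log(\sigma_+/\epsilon),\qquad\psi(t)=\min\{\max\{t,0\},T\}.$$
Then $t_+-t_-=\Lambda$ and $\int_{t_-}^{t_+}\psi=\pi^2N_\star$.

Apply Lemma 1 with $J=[\log\max\{\sigma_-/\epsilon,1/4\},\,t_+]$, and use the nodes $\epsilon e^{s_l}$. Their number is at most $N_\star+C(1+T+\Lambda)$. For $\sigma=\epsilon e^t$ with $t\in J$, we have $\gamma^2\le4\beta^2\le e^{-\psi(t)}/4$. For $\sigma\le\epsilon/4$, we use $\gamma^2\le1$. With $\tau=\delta^2/\epsilon$, both cases give
$$\gamma(\sigma)^2\min\{\sigma,\tau\}\le\epsilon/4\qquad(\sigma_-\le\sigma\le\sigma_+). \tag{13}$$
The filter satisfies $\chi^2\le\min\{\sigma,\tau\}/\tau$ and $\sigma(1-\chi^2)\le\min\{\sigma,\tau\}$. Equation 6 now yields
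$$W(\hat p,p_0)\le\delta\sqrt{\frac{\epsilon}{4\tau}}+\frac\epsilon4=\frac{3\epsilon}4. \tag{14}$$
If $\delta^2/\epsilon\ge\sigma_+$, Equation 13 reads $\sigma\gamma^2\le\epsilon/4$. The choice $\tau=\infty$ has $\chi=0$ and then gives error at most $\epsilon/4$. ∎

### A.3 Adaptive refiners and rational functions

The first lemma describes the output of any refiner after a random rotation. The second limits how well the resulting rational functions can fit the target variance.

**Lemma 2.** *Let $n\ge S+2N+2$. Suppose a $(\delta,\epsilon)$-accurate refiner uses $S$ draws and at most $N$ calls. Fix an admissible target $p_0=\mathcal N(0,\Sigma)$ and a proposal with $\delta_F\le\delta$. There are independent $X_1,\dots,X_S\sim p_F$ and $Z_1,\dots,Z_{N+1}\sim\mathcal N(0,I)$, and a vector*
$$\hat A=\sum_{i=1}^Sa_i(\Sigma)X_i+\sum_{j=1}^{N+1}b_j(\Sigma)Z_j, \tag{15}$$
*whose law is within $\epsilon$ of $p_0$. The $a_i,b_j$ are random real rational functions with numerators of degree at most $N$ and a common denominator $\prod_{j=1}^N(v+r_j^2)$. They may depend on all the vectors.*

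*Proof.* A call at $r=\infty$ returns zero. By replacing such calls and padding, we may assume exactly $N$ calls at finite levels.

Let $U$ be an independent Haar orthogonal matrix. Run the refiner on the target $\mathcal N(0,U\Sigma U^\top)$ with draws $UX_i$. Let $\hat A$ be $U^\top$ times its output. Given $U$, the law of $\hat A$ is within $\epsilon$ of $p_0$. By convexity of $W^2$, the same holds unconditionally.

The experiment uses $U$ only through products with vectors. It forms $UX_i$, answers each call by $U\Sigma(\Sigma+r^2I)^{-1}U^\top y$, and applies $U^\top$ to the output. Condition on the $X_i$ and the refiner's random seed, and reveal these products in order.

At each stage, $U$ is known on a subspace $E$. Its restriction to $E^\perp$ is conditionally a uniform isometry onto $(UE)^\perp$. This holds initially with $E=\{0\}$. It persists because the next vector is determined by the past, and a uniform isometry conditioned on one image or preimage is uniform on the remaining complements.

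A product $Uw$ adds $w$ to $E$. A product $U^\top y$ equals a known vector of $E$ plus a known multiple of a uniform unit vector in $E^\perp$. We generate this unit vector by projecting a new Gaussian $Z_j$ onto $E^\perp$ and normalizing. Thus $U^\top y\in E+\mathbb RZ_j$. There are $N+1$ such products.

The only remaining operation is multiplication by $\Sigma(\Sigma+r_j^2I)^{-1}$, once per call. By induction, after $j$ calls every vector in $E$ has the form of Equation 15, with denominator $\prod_{l\le j}(v+r_l^2)$ and numerators of degree at most $j$. The final product gives the claim. ∎

Write $\log^+x=\max\{\log x,0\}$.

**Lemma 3.** *For rational functions $b_j$ as in Lemma 2, let $G(\sigma)=1-\sigma^{-2}\sum_jb_j(\sigma^2)^2$. For any finite grid $(t_k)$ with spacing $h$, and any $T'>0$,*
$$h\sum_k\min\Big\{T',\ \log^+\frac1{|G(\epsilon e^{t_k})|}\Big\}\le(2N+1)\Big(\frac{\pi^2}2+hT'\Big). \tag{16}$$

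*Proof.* The function $G$ is holomorphic on $\operatorname{Re}\zeta>0$ and tends to 1 at infinity. Away from its poles, it is at least 1 on the imaginary axis. Its numerator has degree $2N+1$ in $\zeta^2$. It therefore has at most $2N+1$ zeros $\zeta_l$ in the right half-plane, counted with multiplicity.

The rational function $G(\zeta)^{-1}\prod_l(\zeta-\zeta_l)/(\zeta+\bar\zeta_l)$ has no poles in this half-plane. Its modulus is at most 1 on the boundary and at infinity. For $\sigma>0$, the maximum principle gives
$$|G(\sigma)|\ge\prod_l\Big|\frac{\sigma-\zeta_l}{\sigma+\bar\zeta_l}\Big|\ge\prod_l\frac{\big|\sigma-|\zeta_l|\big|}{\sigma+|\zeta_l|}.$$
Hence $\log^+(1/|G(\epsilon e^t)|)\le\sum_lg(t-s_l)$, where $s_l=\log(|\zeta_l|/\epsilon)$.

Consider the open cells of length $h$ centered at the $t_k$. At most $2N+1$ of them contain some $s_l$. Each of these contributes at most $hT'$ to Equation 16. On every other cell, convexity bounds $hg(t_k-s_l)$ by the integral of $g(\cdot-s_l)$ over the cell. Summing and using $\int g=\pi^2/2$ completes the proof. ∎

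### A.4 Proof of Theorem 2(b)

**The hard instance.** We may assume $N\le N_\star\le T\Lambda/\pi^2$. Set
$$K=\lceil(1+\Lambda)^2(T+2)^2\rceil,\qquad h=\frac\Lambda K,\qquad\eta=\frac{\epsilon}{10\sigma_+(1+\Lambda)},$$
$$d=\big\lceil C\eta^{-2}(S+N_\star+\log(K/\eta))\big\rceil,\qquad m=\lceil d/\eta^2\rceil,\qquad n=Km,$$
with $C$ sufficiently large. Then $n$ is at most $S(\sigma_+/\epsilon)^4$ times a polynomial in $1+\log(\sigma_+/\epsilon)$. This gives the stated dimension bound.

Let $t_1,\dots,t_K$ be the midpoints of $K$ equal cells of $[t_-,t_+]$. Put $\sigma_k=\epsilon e^{t_k}$. Split $\mathbb R^n$ into $K$ coordinate blocks of dimension $m$, and let $\Sigma$ equal $\sigma_k^2I$ on block $k$. Let $P_k$ project onto the first $d$ coordinates of this block, and let $P_k'$ project onto its other $m-d$ coordinates. The proposal draws are
$$X_i=\Sigma^{1/2}Y_i+\delta\sqrt m\sum_{k=1}^K\frac{P_kY_i'}{|P_kY_i'|},$$
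where the $Y_i,Y_i'$ are independent standard Gaussians. Thus $\|X_i-\Sigma^{1/2}Y_i\|=\delta$ almost surely.

**A typical realization.** Take $\hat A$ from Lemma 2. Extend the probability space by $A\sim p_0$ with $\mathbb E\|\hat A-A\|^2\le\epsilon^2$.

For $s\le p$, a $p\times s$ standard Gaussian matrix has all singular values within $\sqrt s+u$ of $\sqrt p$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). In the range of each $P_k$ and each $P_k'$, apply this to the matrix formed by the projections of all $Y_i,Y_i',Z_j$. Apply it separately to the projection of $\Sigma^{-1/2}A$. With probability at least $1-\eta$, all these singular values lie in $[(1-\eta)\sqrt p,(1+\eta)\sqrt p]$, where $p$ is the dimension of the relevant range.

By Markov's inequality, $\|\hat A-A\|^2>(1+2\eta)\epsilon^2$ has probability at most $1/(1+2\eta)<1-\eta$. Some realization therefore satisfies both the singular value bounds and $\|\hat A-A\|^2\le(1+2\eta)\epsilon^2$. Fix it, and put
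$$\alpha_k=\Big(\sum_ia_i(\sigma_k^2)^2\Big)^{1/2},\qquad\omega_k=\Big(\sigma_k^2\alpha_k^2+\sum_jb_j(\sigma_k^2)^2\Big)^{1/2}.$$

The singular value bounds control all linear combinations at once. The dependence of the coefficients on the vectors therefore causes no difficulty. The coefficients of the $P_kY_i'$ give $|P_k\hat A|\ge(1-2\eta)\delta\alpha_k\sqrt m$. Since $d\le\eta^2m$, we also have $|P_kA|\le2\eta\sigma_+\sqrt m$. Finally, $|P_k'\hat A|/\sqrt m$ and $|P_k'A|/\sqrt m$ equal $\omega_k$ and $\sigma_k$ up to factors in $[1-2\eta,1+2\eta]$. Hence
$$\frac{|P_k(\hat A-A)|}{\sqrt m}\ge(1-2\eta)\delta\alpha_k-2\eta\sigma_+,\qquad\frac{|P_k'(\hat A-A)|}{\sqrt m}\ge(1-2\eta)|\omega_k-\sigma_k|-4\eta\sigma_+.$$
Define $\rho_k=\epsilon^{-1}\big(\delta^2\alpha_k^2+(\omega_k-\sigma_k)^2\big)^{1/2}$. The Cauchy–Schwarz and Minkowski inequalities give
$$\frac1K\sum_k\rho_k\le\frac{\sqrt{1+2\eta}+5\eta\sigma_+/\epsilon}{1-2\eta}\le1+\frac1{1+\Lambda}.$$
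In particular,
$$h\sum_k(\rho_k-1)\le1. \tag{17}$$

**Counting calls.** The function in Lemma 3 satisfies $G(\sigma_k)=\alpha_k^2+1-\omega_k^2/\sigma_k^2$. We have $\alpha_k\le\rho_k\epsilon/\delta$ and $|\omega_k/\sigma_k-1|\le\rho_ke^{-t_k}$. Also, $|1-x^2|\le3|1-x|$ when $|1-x|\le1$. Put $\theta(t)=e^{\psi(t)-t}$. Since $\epsilon^2/\delta^2\le e^{-\psi}$,
$$\min\{1,|G(\sigma_k)|\}\le\rho_k^2\frac{\epsilon^2}{\delta^2}+3\rho_ke^{-t_k}\le e^{-\psi(t_k)}\big(\rho_k+2\theta(t_k)\big)^2.$$
The inequality $\log x\le x-1$ now gives
$$\log^+\frac1{|G(\sigma_k)|}\ge\psi(t_k)-4\theta(t_k)-2(\rho_k-1).$$
The right side is at most $T+2$, so we may apply Lemma 3 with $T'=T+2$.

The function $\psi-4\theta$ is 5-Lipschitz on $[0,\infty)$. Its midpoint sum differs from its integral over $[t_-,t_+]$ by at most $5h\Lambda/4\le1$. Moreover, $\int_0^\infty\theta=T+1$. Together with Equation 17, this yields
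$$\pi^2N_\star-4(T+1)-3\le(2N+1)\frac{\pi^2}2+(2N+1)h(T+2).$$
Since $2N+1\le(1+\Lambda)(T+2)$, the last term is at most 1. Therefore
$$N\ge N_\star-\frac{4T+8}{\pi^2}-\frac12\ge N_\star-\frac T2-2.\qquad∎$$

### A.5 Inexact denoisers and proof of Theorem 3

**Error propagation.** Suppose call $j$ differs from the Gaussian denoiser by a vector $e_j$. This changes $(x_j,z_j)$ by $(2e_j,2e_j/r_j)$. An error $e_0$ in the filter call changes $x_0$ by $e_0$. The ideal updates are affine, so the effects of these errors add. In one mode, any later sequence of ideal steps acts as
$$(x,z)\mapsto\Big(x\cos\phi+\sigma z\sin\phi,\ \ z\cos\phi-x\frac{\sin\phi}\sigma\Big),\qquad\frac{|\sin\phi|}\sigma\le\sum_j\frac2{|r_j|}. \tag{18}$$
The last bound follows from $|\sin2\vartheta_j|\le2\sigma/|r_j|$. In particular, the output changes by at most
$$\|e_0\|+2\sum_{j\ge1}\|e_j\|\sqrt{1+\sigma_+^2/r_j^2}.$$
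For a learned denoiser, the root mean square of this quantity is added to Equation 6.

**Size of the schedule.** To prove Theorem 3, rescale so that $\sigma_+=1$. Then $\delta<\tau\le1$. Section A.2 uses $M\le CL^2$ nodes in $[\epsilon/(4e),e]$.

The right side of Equation 4 is at distance $\pi/4$ from the multiples of $\pi/2$. Each summand is within $|r_j|/\xi_l$ of $\pi/2$, and within $\xi_l/|r_j|$ of $0$ or $\pi$. Hence
$$c\epsilon/L^2\le|r_j|\le CL^2.$$
By Equation 18, an error $e_j$ changes each later query and the output by at most $e^{CL}|e_j|$.

**The ideal run.** Extend the coupling so that $A=\mu_J+\Sigma_J^{1/2}Y$. Here $J$ is the mixture label, and $Y$ is standard Gaussian and independent of $J$. Let $f_i$ be the denoiser of component $i$. The *ideal run* uses $f_J$, with the same $X$ and $z_0$ as the actual run.

Given $J$, the law of $X$ is within $\delta$ of component $J$. Equation 14 and convexity show that the ideal output law is within $3\epsilon/4$ of $p_0$. It remains to show that the two outputs differ by at most $\epsilon/4$ in root mean square.

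For a query $y$ at level $r$, put $d_i=|(\Sigma_i+r^2I)^{-1/2}(y-\mu_i)|$. Let $V=|Y|+|z_0|+\sqrt n$. Every ideal query has $d_J\le V$. For the filter call, this follows from $\delta\le\tau$. For later calls, Equation 10 gives in each centered mode
$$\frac{(x+rz)^2}{\sigma^2+r^2}\le\frac{x^2}{\sigma^2}+z^2=\frac{x_0^2}{\sigma^2}+z_0^2.$$
Since $\chi\le1$ and $\chi/\sigma\le1/\tau$, the vector with entries $x_0/\sigma$ has norm at most $|Y|+\sqrt n$. In a mode with $\sigma=0$, the centered $x$ stays zero and $|z|$ is constant, so the bound still holds.

**The mixture denoiser.** Separation gives $d_i+d_J\ge\Delta:=C_1L^2\sqrt n$ for $i\ne J$, at every point and every level used. Here $C_1$ can be made as large as needed by increasing $C_0$.

The mixture denoiser is $f=\sum_i\bar w_if_i$, where the $\bar w_i$ are the posterior weights. We have $w_J\ge e^{-n}$, and the ratios of Gaussian normalizing constants are at most $(1+r^{-2})^{n/2}$. Bayes' rule and $|f_i-y|\le rd_i$ therefore give
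$$\sum_i\bar w_ie^{d_i^2/2}\le e^{d_J^2/2+CLn},\qquad|f-f_J|\le r\sum_{i\ne J}\bar w_i(d_i+d_J).$$
Jensen's inequality yields the global bound
$$|f-f_J|\le r\big(2d_J+C\sqrt{Ln}\big). \tag{19}$$
If $d_J\le\Delta/4$, then $d_i\ge3\Delta/4$ for all $i\ne J$. For large $C_1$, this gives the stronger bound
$$|f-f_J|\le2r\Delta\,e^{-9\Delta^2/32}\,e^{\Delta^2/32+CLn}\le re^{-\Delta^2/8}. \tag{20}$$

**Comparing the runs.** Suppose $V\le\Delta/8$. By induction over the calls, Equation 20 and the propagation bound show that every actual query has
$$d_J\le V+e^{CL-\Delta^2/8}\le\Delta/4.$$
The two outputs then differ by at most $e^{CL-\Delta^2/8}$.

For arbitrary $V$, Equation 19 shows that $V+\sum_{l\le j}|e_l|$ grows by a factor of at most $e^{CL}$ per call. The outputs therefore differ by at most $e^{CL^3}V$. Gaussian concentration gives $\mathbb E[V^2\mathbf 1_{V>\Delta/8}]\le Cne^{-c\Delta^2}$.

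The root-mean-square difference in the norm $\|\cdot\|$ is thus at most $e^{CL^3-c\Delta^2}$. Since $\Delta^2\ge C_1^2L^4$, a sufficiently large $C_1$ makes this at most $e^{-L}/4\le\epsilon/4$. This proves Theorem 3. ∎
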